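# Law of Memory Recall at Finite Sparseness in Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the associative search model of free recall, each of $L$ items is encoded by a random ensemble containing on average a fraction $f$ of $N$ neurons, and recall follows the largest overlaps between ensembles. When the overlaps are replaced by independent random numbers, the average number of recalled items is $R\sim\sqrt{3\pi L/2}$. Here we solve the model without this replacement, for $L\to\infty$, $f$ bounded away from 1 and $Nf^2\gg\ln^3L$, with ties broken at random. We prove a Rayleigh limit law for the number of recalled items, with explicit asymptotic formulas for its mean and variance. Within this range, $R\sim\sqrt{3\pi L/2}$ holds if and only if $f\ln L\to0$. A single formula gives both the crossover away from that law and the exact asymptotics at fixed $f$. If all ensembles have the same size, $R\sim\sqrt{3\pi L/2}$ holds throughout the range.

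Keywords: Free recall, Neural network, Sparse coding, Deterministic walk, Limit law

---

People who hear a long list of words can usually report only a small part of it. Naim, Katkov, Romani and Tsodyks (2019) proposed that the average number of items recalled out of $L$ items held in memory is

$$R\sim\sqrt{3\pi L/2},\tag{1}$$

and found close agreement with experiments. Their starting point is the model of Romani et al. (2013), which has two rules:

- Each item is a binary pattern on $N$ neurons, every neuron being active independently with probability $f$.
- Recall moves from the current item to the other item that shares the most active neurons with it, and may not step straight back.

The trajectory eventually becomes periodic. Let $r$ be the number of distinct items it visits, so that $R=\mathbb E\,r$.

Eq. (1) was derived after replacing the matrix of overlaps by a symmetric matrix with independent entries, on the grounds that $f$ is small. The resulting process is also known as the tourist walk on the random link model. For that process, Terçariol and Martinez (2008) had obtained the Rayleigh distribution of $r/\sqrt{3L}$, as well as the distribution of the transient and the period. True overlaps, however, are dependent. For them, Romani et al. (2013) found by an approximate calculation that $R$ grows with exponent $(1-f)/(2+2f)$. We know of no proof of this exponent, and of no result that connects it with the constant in Eq. (1).

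In this paper we treat the true overlaps. Ties are broken by a random order on the pairs of items, fixed before recall starts. Both $N$ and $f$ may depend on $L$, subject to

$$f\le f_0<1,\qquad \frac{Nf^2}{\ln^3L}\to\infty,\tag{2}$$

where $f_0$ is any fixed constant. At fixed $f$, about $\ln^4L$ neurons are enough, so the overlap matrix may have very low rank.

A heuristic argument shows what to expect for small $f$. Up to an affine change of scale, the overlap of items $i$ and $j$ is

$$\sqrt f\,(Z_i+Z_j)+\sqrt{1-f}\,G_{ij},$$

where $Z_i$ is the standardized size of ensemble $i$ and $G_{ij}$ is nearly standard normal. Put $\theta=f\ln L$. Maximizing over a row selects item $j$ with a weight close to $a_j=e^{\sqrt{2\theta}Z_j}$. Two rows therefore select the same item with probability about $e^{2\theta}/L$.

A return to item $i$ involves three links: the one by which $i$ was first entered, the one by which it was left, and the returning one. The return is possible and closes a cycle only if the second link is the strongest. The three links compete with the weights of their starting items. Since $i$ has been selected twice and the other two items once, the chance of this ordering is

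$$\Psi(\theta)=\mathbb E\,\frac{e^{2\theta+\sqrt{2\theta}\,g_0}}{e^{2\theta+\sqrt{2\theta}\,g_0}+e^{\sqrt{2\theta}\,g_1}+e^{\sqrt{2\theta}\,g_2}},\tag{3}$$

with $g_0,g_1,g_2$ independent standard normal variables. The function $\Psi$ is continuous, $\Psi\ge\Psi(0)=1/3$, and $\Psi(\theta)\to1$ as $\theta\to\infty$.

The full answer is expressed through

$$\kappa(L,f)=\Psi(f\ln L)\;\frac{\Gamma\!\big(\tfrac1{1+f}\big)^2}{\sqrt{1-f^2}}\;(4\pi\ln L)^{-\frac f{1+f}}\;L^{-\frac{1-f}{1+f}}.\tag{4}$$

**Theorem 1.** *Assume (2), and let $\kappa=\kappa(L,f)$. As $L\to\infty$, for every $x\ge0$,*

$$\mathbb P\big(r\sqrt\kappa>x\big)\to e^{-x^2/2},\qquad R\sim\sqrt{\frac{\pi}{2\kappa}},\qquad \operatorname{Var}r\sim\frac{2-\pi/2}{\kappa}.\tag{5}$$

*If instead the ensembles are independent uniform sets of exactly $Nf$ neurons, then under (2) the same conclusions hold with $\kappa=\kappa(L,0)=1/(3L)$.*

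**Corollary.** *Assume (2), with neurons active independently.*

1. *Eq. (1) holds if and only if $f\ln L\to0$.*
2. *If $f\ln L\to\theta<\infty$, then*
$$R\sim\frac{e^{-\theta}}{\sqrt{3\Psi(\theta)}}\sqrt{\frac{3\pi L}2}.\tag{6}$$
3. *If $f\in(0,1)$ is fixed, then*
$$R\sim\sqrt{\frac\pi2}\;\frac{(1-f^2)^{1/4}}{\Gamma\!\big(\frac1{1+f}\big)}\;(4\pi\ln L)^{\frac f{2+2f}}\;L^{\frac{1-f}{2+2f}}.\tag{7}$$

The limit law also survives a longer refractory period.

**Theorem 2.** *Assume (2), with either kind of ensemble. Suppose that the $\mu$ items preceding the current one are all excluded, where $1\le\mu\le\ln^2L$. With probability tending to 1, the trajectory is the same as for $\mu=1$. In particular, the convergence in distribution in (5) still holds.*

The proofs are in the Supplemental material and do not use the heuristic argument above.

## Discussion

Under (2), a small $f$ does not by itself justify Eq. (1). The relevant parameter is $f\ln L$, and the factor 3 that symmetry contributes to Eq. (1) is replaced by $1/\Psi$, which tends to 1 as this parameter grows. The departure is caused entirely by the variation in ensemble size. Once sizes are equal, Eq. (1) holds even for a dense code such as $f=1/2$.

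Several ingredients have appeared before. Katkov et al. (2015) noted that items with larger representations are easier to recall, an effect related to the hubs of nearest-neighbor search (Radovanović et al., 2010). The quantity $\kappa/\Psi$ is the asymptotic probability that two Gaussian vectors with coordinatewise correlation $f$ attain their maxima at the same coordinate. It arises in work on graph partitioning (de Klerk et al., 2004). The Rayleigh law is classical for random mappings (Harris, 1960). The distinction between returns that close a cycle and returns that reverse the trajectory comes from Terçariol and Martinez (2008) and Naim et al. (2019). The contribution here is the rate (4), including the crossover $\Psi$, and a proof that it governs the walk on the actual patterns.

The results are asymptotic, and we give no error bound for lists of experimental length. We also do not claim that (2) is the weakest possible assumption. Some lower bound on the size of the code is needed, though. If each item has exactly one active neuron and $N=\lfloor L^{2/3}\rfloor$, recall stays with high probability among the roughly $L^{1/3}$ items that share the first item's neuron, and Eq. (1) fails.

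---

# Supplemental material

## Methods

### Recall model

Let $\xi^1,\dots,\xi^L\in\{0,1\}^N$ be the patterns. Ties are broken by setting $S_{ij}=\xi^i\cdot\xi^j+U_{ij}$, where the $U_{ij}=U_{ji}$ are independent and uniform on $(0,1)$. The walk starts at item 1. From item $i$ it moves to the $j\ne i$ with the largest $S_{ij}$, excluding the previous item if there is one.

The two kinds of ensemble are treated together.

- For independently active neurons, put $\rho=f$ and $Z_i=(|\xi^i|+U_i-Nf)/\sqrt{Nf(1-f)}$. Here $|\xi^i|$ is the number of active neurons, and the $U_i$ are auxiliary independent uniform variables on $(0,1)$.
- For equal sizes, put $\rho=0$ and let the $Z_i$ be auxiliary independent standard normal variables.

The *label* of item $i$ is $(\xi^i,Z_i)$. Define

$$G_{ij}=\frac{\sum_\nu(\xi^i_\nu-f)(\xi^j_\nu-f)+U_{ij}-\rho(U_i+U_j)}{f(1-f)\sqrt N},\qquad X_{ij}=\sqrt\rho\,Z_j+\sqrt{1-\rho}\,G_{ij}.$$

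Expanding the sum gives

$$\frac{\sqrt{1-\rho}\,(S_{ij}-Nf^2)}{f(1-f)\sqrt N}=X_{ij}+\sqrt\rho\,Z_i=X_{ji}+\sqrt\rho\,Z_j.\tag{S1}$$

Thus a move from $i$ maximizes $X_{ij}$ among the allowed $j$.

Fix a sequence of parameters satisfying (2). The letters $c,C$ denote positive constants, and all $o(1)$ terms have deterministic bounds. Let $\ell=\ln L$, let $\varphi$ be the standard normal density, and define $u$ by $\int_u^\infty\varphi=1/L$. Then $u^2\sim2\ell$ and $\varphi(u)\sim u/L$. Set

$$\gamma=\frac1{1+\rho},\quad\beta=\sqrt\rho\,u,\quad z^*=2\gamma\beta,\quad w=u^{1/3},\quad J=[-2\ln\ell,\,w],\quad u_-=u-\frac{2\ln\ell}u,$$

$$\kappa=\kappa(L,\rho),\quad\kappa_0=\kappa/\Psi(\rho\ell),\quad T=\kappa^{-1/2},\quad n=\lfloor T\ell^2\rfloor.$$

Note that $\kappa\le\kappa_0\le3\kappa$ and $L^c\le T\le C\sqrt L$. Also, $e^{cw}$ grows faster than every power of $\ell$ and slower than every power of $L$.

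The *level* of an arc $i\to j$ is $u(X_{ij}-u)$. The arc is *strong* if $X_{ij}\ge u_-$. Item $i$ is an *outlier* if $Z_i>u+1$. An event is *very likely* if it has probability $1-O(L^{-3})$.

We will repeatedly use a standard martingale bound. Let $\Delta_s\in[0,b]$ be adapted, with conditional means $\bar\Delta_s$ given the past. With probability at least $1-2L^{-10}$, for all $t$,

$$\Big|\sum_{s\le t}(\Delta_s-\bar\Delta_s)\Big|\le\ell^{-1}\sum_{s\le t}\bar\Delta_s+10\,b\,\ell^2.\tag{S2}$$

This follows from the maximal inequality for the supermartingales $\exp\big(b^{-1}\sum_{s\le t}[\lambda\Delta_s-(\lambda+\lambda^2)\bar\Delta_s]\big)$ with $\lambda=\pm1/\ell$.

### Gaussian estimates

Let $Z$ be standard normal. Given $Z$, let $X',X''$ be independent $\mathcal N(\sqrt\rho Z,1-\rho)$ variables, with levels $y'=u(X'-u)$ and $y''=u(X''-u)$. The density of $y'$ is $(1+o(1))e^{-y}/L$ for $|y|\le2w$, and $\mathbb P(X'\ge u_-)\sim\ell^2/L$. Put

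$$p(z)=\mathbb P(X'\ge u_-\mid Z=z),\qquad p_*=p(u+1),\qquad\bar p=\min(p,p_*),$$

and let $q(z)$ be the density of $y'$ at $0$ given $Z=z$.

We have $p_*=L^{-(1-\rho)/(1+\sqrt\rho)^2+o(1)}$ and $n=L^{(1-\rho)/(2+2\rho)+o(1)}$. Since $2+2\rho-(1+\sqrt\rho)^2=(1-\sqrt\rho)^2\ge c$,

$$np_*\le L^{-c}.\tag{S3}$$

Next, $u-\sqrt\rho z^*=(1-\rho)\gamma u$ and $w^2=o(u)$. Expanding the normal density and applying Bayes' rule gives, uniformly for $|z-z^*|\le w$ and $y\in J$,

$$\begin{aligned}\mathbb P(y'\in dy\mid Z=z)&\sim q(z)e^{-\gamma y}\,dy,\\ \mathbb P(Z\in dz\mid y'=y)&\sim L\varphi(z)q(z)e^{(1-\gamma)y}\,dz.\end{aligned}\tag{S4}$$

Such $z$ satisfy $|z|\le u$ and $L^{-2}\le q(z)\le Cp_*$.

The joint density of $(y',y'')$ at the origin is $d_0=e^{-\gamma u^2}/(2\pi u^2\sqrt{1-\rho^2})$, and $\Gamma(\gamma)^2Ld_0\sim\kappa_0$. Given $X',X''$, the variable $Z$ is normal with mean $\gamma\sqrt\rho(X'+X'')$ and variance $\gamma(1-\rho)$. Let $Z^*$ have law $\mathcal N(z^*,\gamma(1-\rho))$ and density $\varphi^*$. Computing the density of $(Z,y',y'')$ at $(z,0,0)$ in two ways yields

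$$\Gamma(\gamma)^2L\,\varphi(z)q(z)^2\sim\kappa_0\,\varphi^*(z).\tag{S5}$$

By log-concavity, the density of $(y',y'')$ is everywhere at most $d_0e^{-\gamma(y'+y'')}$. Together with $1/2\le\gamma\le1$ and the conditional law of $Z$, this gives

$$\begin{gathered}L\,\mathbb E[p(Z);X'\ge u_-]=L\,\mathbb P(X',X''\ge u_-)\le C\ell^4\kappa,\\ L\,\mathbb P\big(X',X''\ge u_-,\ \max(y',y'',|Z-z^*|)>w\big)\le C\ell^4e^{-w/2}\kappa.\end{gathered}\tag{S6}$$

Finally, take $Z^*,Z',Y,Y'$ independent. Here $Z'$ has law $\mathcal N(\beta,1-\rho)$, $Y$ has the Gumbel density $e^{-y-e^{-y}}$, and $Y'$ has density $e^{-\gamma y-e^{-y}}/\Gamma(\gamma)$. With $\chi(x)=\mathbb P(Y'+\beta Z'<x)$, we claim that

$$\mathbb E\,\chi(Y+\beta Z^*)^2=\Psi(\rho\ell)+o(1).\tag{S7}$$

The left side is the probability that $Y+\beta Z^*$ exceeds two independent copies of $Y'+\beta Z'$. It suffices to consider subsequences along which $\beta^2\to2\theta\in[0,\infty]$, or equivalently $\rho\ell\to\theta$.

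If $\theta=\infty$, then $\beta(Z^*-Z')$ has mean $(2\gamma-1)\beta^2\ge c\beta^2$ and standard deviation at most $2\beta$, so both sides tend to 1. If $\theta<\infty$, then $\rho\to0$ and $Y'$ becomes Gumbel. The variables $\beta Z^*$ and $\beta Z'$ converge in law to $4\theta+\sqrt{2\theta}g_0$ and $2\theta+\sqrt{2\theta}g_1$. Among three independent Gumbel variables shifted by $x_0,x_1,x_2$, the first is largest with probability $e^{x_0}/\sum_ie^{x_i}$. This gives (3).

### Overlaps of a few patterns

Call a pattern $\xi$ *balanced* on a set $I$ of neurons if $|\sum_{\nu\in I}(\xi_\nu-f)|\le C\sqrt{\ell|I|}$. A set of items is *regular* if each of its items has $|Z_i|\le Cu$ and is balanced on every cell of the partitions generated by one or two other patterns in the set. By the inequalities of Bernstein and Hoeffding (1963), the latter also for sampling without replacement, we can fix the constant so that the whole list is regular with probability $1-O(L^{-10})$.

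For a normal law $\mathcal N$, write $B\approx\mathcal N$ if two conditions hold. First, the density of $B$ is $1+o(1)$ times that of $\mathcal N$ on $[-Cu,Cu]$, for every fixed $C$. Second, $\mathbb P(|B|>Cu)\le L^{-10}$ for some $C$. A *fresh* item is one whose label and tie-breaking variables are drawn anew.

**Lemma 1.** *Fix the labels of a regular set, distinct items $k,i,i'$ in it, and a fresh item $j$. The following hold uniformly, with $i$ or $i'$ omitted if the set is too small.*

*(a) $Z_j\approx\mathcal N(0,1)$ and $X_{kj}\approx\mathcal N(0,1)$.*

*(b) Given $X_{kj}=v=O(u)$, we have $Z_j\approx\mathcal N(\sqrt\rho v,1-\rho)$.*

*(c) Given $X_{kj}$ and $Z_j$, both $O(u)$, the probability that $(G_{ij},G_{i'j})$ lies in a Borel set is $1+o(1)$ times its standard Gaussian measure, plus $O(L^{-10})$.*

*Proof.* We use two known facts (see Pitman, 1997). A hypergeometric variable is distributed as a sum of independent Bernoulli variables. Any such sum $B$, with mean $m$ and variance $\sigma^2$, satisfies $|\sigma\mathbb P(B=b)-\varphi((b-m)/\sigma)|\le C/\sigma$ for all integers $b$.

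Suppose $\sigma/u^3\to\infty$ and $b=m+x\sigma$ with $x=O(u)$. Tilt the law by $e^{xB/\sigma}$. Along the tilt each Bernoulli variance changes by a factor $1+O(|x|/\sigma)$. Hence $\ln\mathbb Ee^{x(B-m)/\sigma}=x^2/2+o(1)$, the tilted mean is $b+O(x^2)$, and the tilted variance is asymptotic to $\sigma^2$. Applying the local limit bound to the tilted law gives

$$\sigma\,\mathbb P(B=b)\sim\varphi(x).$$

This relation is unaffected by an error $o(\sigma/u)$ in the mean or a relative error $o(u^{-2})$ in the variance. Adding a uniform variable turns it into a density estimate, and Bernstein's inequality supplies the tail bound. It remains to compute means and variances.

For independently active neurons, $|\xi^j|$ is $\mathrm{Bin}(N,f)$ and

$$f\sqrt{N(1-f)}\,X_{kj}=\xi^k\cdot\xi^j+U_{kj}-f(|\xi^k|+U_k).$$

The overlap is $\mathrm{Bin}(|\xi^k|,f)$, and $|\xi^j|-\xi^k\cdot\xi^j$ is an independent $\mathrm{Bin}(N-|\xi^k|,f)$ variable. Regularity and (2) give $|\xi^k|=Nf(1+o(u^{-2}))$, which proves (a) and (b). For equal sizes, the overlap is hypergeometric with mean $Nf^2$ and variance $N^2f^2(1-f)^2/(N-1)$, and (b) is immediate.

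For (c), consider a partition into at most four cells $I$, on each of which $\xi^i$ is balanced. Condition $\xi^j$ on balanced counts in these cells. Let $\alpha_I,\alpha_I'$ be the active fractions of the two patterns, so that both equal $f+O(\sqrt{\ell/|I|})$. Then $\sum_\nu(\xi^i_\nu-f)(\xi^j_\nu-f)$ is a shifted sum of independent hypergeometric variables. Its mean is $\sum_I|I|(\alpha_I-f)(\alpha'_I-f)=O(\ell)$, and its variance is

$$\sum_I|I|\,\alpha_I(1-\alpha_I)\alpha'_I(1-\alpha'_I)+O(1)=Nf^2(1-f)^2+O(f\sqrt{N\ell}+\ell).$$

By (2), $G_{ij}\approx\mathcal N(0,1)$ under this conditioning.

The conditioning in (c) fixes balanced counts of $\xi^j$ in the two cells of $\xi^k$, so this argument applies to $G_{ij}$. By Hoeffding's inequality, $\xi^j$ is also balanced on the four cells of $(\xi^k,\xi^i)$, with a larger constant, except with conditional probability $O(L^{-10})$. Condition further on those four counts and on $U_{ij}$. This determines $G_{ij}$, and the same argument then applies to $G_{i'j}$. ∎

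The errors $O(L^{-10})$ from this lemma will be multiplied by at most $L^3$ in total. We omit them below.

### Exploring the list

A *state* specifies a set $V$ of revealed items, their labels and mutual similarities, and thresholds $\tau_i\le\infty$ for $i\in V$. In a state, the remaining items $m$, each taken with its variables $(U_{im})_{i\in V}$, are independent fresh items conditioned on

$$A=\{X_{im}<\tau_i\text{ for all }i\in V\}.$$

The tie-breaking variables between unrevealed items are unconditioned. The state is *admissible* if $V$ is regular, $|V|\le n+2$ and all $\tau_i\ge u_-$. Write $A_k$ for $A$ without the constraint at $i=k$.

Before each move, the history of the walk is a state. The set $V$ consists of the visited items, and $\tau_i$ is the smallest $X_{ij}$ among moves $i\to j$ made so far, or $\infty$ if there are none. Indeed, an unvisited item is never excluded, so the only requirement that the trajectory places on it is $A$.

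Similarly, suppose we know that the next move leads from $k$ to a new item $j$ with $X_{kj}=v$. Then $j$ is a fresh item conditioned on $X_{kj}=v$ and on $A_k$. Revealing it gives a state with $\tau_k=v$ and $\tau_j=\infty$.

**Lemma 2.** *Consider an admissible state and $k\in V$.*

*(a) The expected number of unrevealed items with a given property is at most $2L$ times the probability that a fresh item has it.*

*(b) Let $j$ be fresh and conditioned on $X_{kj}=v$, with level in $[-2\ln\ell,2w]$. Then $A_k$ has probability $1-o(1)$. Given also $A_k$, the density of $Z_j$ on $[-u-1,u+1]$ is $1+o(1)$ times that of $\mathcal N(\sqrt\rho v,1-\rho)$. In particular, its law is within $o(1)$ of that of $Z'$ in total variation.*

*(c) If $\tau_k=\infty$, the levels of the arcs from $k$ to unrevealed items are independent, with density and upper tail both $(1+o(1))e^{-y}/L$ on $J$. On $J$, their maximum therefore has distribution function $F(y)=\exp(-(1+o(1))e^{-y})$ and density $(1+o(1))e^{-y}F(y)$.*

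*Proof.* Lemma 1(a) gives $\mathbb P(A^c)\le Cn\ell^2/L=o(1)$, which proves (a). Given $v$ and $Z_j$ with $|Z_j|\le u+1$, Lemma 1(c) bounds the probability of $A_k^c$ by $Cnp_*=o(1)$. Lemma 1(b) bounds the probability of $|Z_j|>u+1$ by $L^{-c}$. This proves (b). By (b) and Lemma 1(a), the density in (c) is as stated up to level $2w$. The mass above $2w$ is $O(e^{-2w}/L)$, so the tail estimate follows. ∎

A *chain of length $m$* is a sequence of distinct items $i_0,\dots,i_m$ such that, for $0<s<m$, the two items most similar to $i_s$ are $i_{s-1}$ and $i_{s+1}$. Let $\Omega$ be the event that the list is regular, every item has at least two strong outgoing arcs, and all chains are shorter than $\ell^2$.

**Lemma 3.** $\mathbb P(\Omega^c)=O(L^{-10})$.

*Proof.* Given a regular label for $k$, its outgoing arcs are independently strong with probability $(1+o(1))\ell^2/L$. So only the condition on chains needs proof.

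A walk started in the middle of a chain follows it to one end. Let $K_t$ be the event that the first $t$ positions $i_1,\dots,i_t$ of the walk form a chain. Conditioning on $K_t$ and revealing these items gives a state with

$$\tau_{i_1}=X_{i_1i_2},\qquad\tau_{i_s}=\min(X_{i_si_{s-1}},X_{i_si_{s+1}})\quad(1<s<t),\qquad\tau_{i_t}=\infty.$$

Let $P_t$ be the probability that $K_t$ holds and this state is admissible.

From such a state, with $t\le\ell^2$, reveal the unrevealed item $j$ most similar to $i_t$. Then reveal the unrevealed item $j'$ most similar to $j$. By successive uses of Lemma 2(b,c), with probability at least $c$ either regularity fails or all of the following hold:

- $X_{i_tj}$ and $X_{jj'}$ lie in $[u-1/u,u]$;
- $Z_j\le\beta\le Z_{j'}$;
- two further unrevealed items $m$ have $X_{j'm}>u$.

In the second case (S1) gives $X_{j'j}\le u$, so $j$ is not among the two items most similar to $j'$. But $K_{t+3}$ would force $i_{t+1}=j$ and $i_{t+2}=j'$, so $K_{t+3}$ fails. Hence $P_{t+3}\le(1-c)P_t$. Taking $t=\lfloor\ell^2/2\rfloor$ and summing over the $L$ possible starting items gives the bound $Le^{-c\ell^2}$. ∎

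### Returns to recalled items

Each transition determines the next one, so nothing new is recalled once a transition is repeated. We stop the walk at its first repeated transition, or on arrival at the $(n+1)$st distinct item. Every move from an item goes to one of its two most similar items. There are therefore at most $2n+1$ moves, and each item takes part in a bounded number of them. On $\Omega$, all moves are strong and all states are admissible.

Let $k_1,k_2,\dots$ be the items in order of first recall. The *parent* of $k_t$ is the item from which it was first reached. Let $y_t$ be the level of that move, with $y_1=\infty$, and put $z_t=Z_{k_t}$. Unless stated otherwise, indices run up to $\min(r,n)$.

An index $t$ is *direct* if the first move from $k_t$ reaches a new item. Otherwise that move is a *return*. A move from an item to its parent is *backward*. A *chord* is a pair $s<t$ such that $k_s$ is not the parent of $k_t$, and one of the two arcs between them is strong and points to a non-outlier. We call $s$ and $t$ its earlier and later *ends*.

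**Lemma 4.** *It is very likely that all of the following hold:*

*(a) $\sum_t\bar p(z_t)\le C\ell^6/T$;*

*(b) there are at most $C\ell^2$ outliers and at most $C\ell^{10}$ later ends of chords;*

*(c) at most $C\ell^{12}$ moves lead to previously visited items;*

*(d) only $o(T)$ indices have $y_t\notin J$.*

*Moreover, the probability that the list contains any outlier is at most $Ce^{-u}$.*

*Proof.* By Lemma 1(a), the expected number of outliers is at most $Ce^{-u}$. This and (S2) give both claims about outliers. For the other claims we apply (S2) move by move, counting only strong moves and stopping at the first inadmissible state. On $\Omega$ this changes nothing.

By Lemmas 1 and 2(a) and by (S6), a move increases the sum in (a) by at most $C\ell^4\kappa$ in conditional mean. The increments are at most $p_*$, so (S2) and (S3) give (a).

While the bound in (a) holds, Lemmas 1(c) and 2(a) bound the probability that a move discovers an item with a chord by

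$$CL\,\mathbb E\Big[\sum_{i\in V}\big(\bar p(Z_i)+\bar p(Z)\big);\,X'\ge u_-\Big]\le C\ell^8/T.\tag{S8}$$

Summing over the moves and using (S2) proves (b).

Apart from the final repeated transition, a move to a visited item is backward, follows a chord, or enters an outlier. By (b), there are $O(\ell^{10})$ moves of the last two kinds. Every maximal run of backward moves directly follows a non-backward move to a visited item. Such a run is a chain, since each interior item has moved to both of its neighbors in the run. On $\Omega$ it is shorter than $\ell^2$, which proves (c).

Finally, a move reaches a new item at a level above $w$ with probability at most $Ce^{-w}$. So the count in (d) is at most $C(ne^{-w}+\ell^2)=o(T)$. ∎

Call an index $s\ge2$ *typical* if $s-1$ and $s$ are direct, $y_s,y_{s+1}\in J$, and $|z_s-z^*|\le w$. Call a typical $s$ *closed* if $S_{k_sk_{s+1}}>S_{k_sk_{s-1}}$. By (S1), this means

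$$y_s+\beta z_{s-1}<y_{s+1}+\beta z_s.\tag{S9}$$

A *trap at time $t$* is a closed $s<t$ such that $k_s$ is not the parent of $k_t$ and has been visited only once before the arrival at $k_t$. For a trap, the item most similar to $k_s$ is $k_{s+1}\ne k_t$. A return from $k_t$ to $k_s$ is thus followed by a repeated transition, and $r=t$.

Let $D_t$ be the event that $t\le r$, $y_t\in J$, and there is a trap $s$ at time $t$ such that:

- the arc $k_t\to k_s$ has level in $J$;
- the first move from $k_t$ goes to $k_s$ or to a previously visited outlier.

Outliers are included here so that we can bound $r$ even when they are present, which is needed for the mean and variance.

**Lemma 5.** $\mathbb P(r\le n\text{ and }D_r\text{ fails})\to0$.

*Proof.* We may discard $\Omega^c$ and the event that an outlier exists. In the estimates below we stop as soon as a state is inadmissible or a bound of Lemma 4 is exceeded.

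*Step 1: chords are far apart.* Put $d=\ell^2+2$. We show that, with probability $1-o(1)$, the index 1 and all ends of chords, counted with multiplicity, are more than $d$ apart. The first violation occurs on discovering some $k_t$, in one of three ways.

- The item $k_t$ has two chords. By Lemma 1(c), the probability per move is bounded by the left side of (S8) with the sum squared, hence by $Cnp_*\ell^8/T$. The total is at most $C\ell^{10}np_*$.
- It has a chord whose earlier end is within $d$ of 1, of $t$, or of an existing end. There are $O(\ell^{12})$ candidates, each of probability at most $C\ell^2p_*$ per move. The total is at most $C\ell^{14}np_*$.
- It has a chord, and $t$ is within $d$ of 1 or of an existing end. By Lemma 4(b,c), only $O(\ell^{12})$ moves are made while the next new index is of this kind. By (S8), the total is at most $C\ell^{20}/T$.

All three totals tend to zero.

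*Step 2: levels and sizes are in range.* Call $s$ *exceptional* if $y_s\notin J$, or $|z_s-z^*|>w$, or $s$ is direct and $y_{s+1}\notin J$. Put $b_s=\bar p(z_s)$ for exceptional $s$, and $b_s=\mathbb P(y'>w\mid Z=z_s)$ otherwise. Then

$$\mathbb E\Big[\sum_sb_s;\,\Omega\Big]\le C\ell^6e^{-w/2}/T.$$

Indeed, the index 1 contributes at most $p_*$. Given the state on revealing $k_s$, the event that $s$ is direct with $y_{s+1}>w$ has probability at most $Ce^{-w}$, so the first line of (S6) bounds these terms. The second line of (S6) and Lemma 2(a) bound all the others.

Hence $\sum_sb_s\le e^{-w/3}/T$ with probability $1-o(1)$. Each $b_s$ is known once $k_s$ has been left, so we may also stop when this bound is exceeded. Consider the arcs from a newly discovered item to earlier non-outliers other than its parent. Per move:

- one of them has level above $w$, or is strong and points to an exceptional index, with probability at most $C\ell^2e^{-w/3}/T$;
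- one of them is strong while the new item was reached at a level above $w$, with probability at most $Ce^{-w}\ell^6/T$.

Both bounds sum to $o(1)$ over $2n+1$ moves.

For a return $k_t\to k_s$, Step 1 shows that $s\ge2$ and that $s-1$ and $s$ are direct. So, with probability $1-o(1)$, every return has $y_t\in J$, level in $J$, and $s$ typical.

*Step 3: what follows a return.* On the events of Steps 1 and 2, we prove by induction that each return $k_t\to k_s$ does one of two things. Either it hits a trap, or it is followed by a backward run within the indices $[s-\ell^2,s]$ and then by a move to a new item.

By Step 1 and the induction hypothesis, the items with indices in $[s-\ell^2-1,s]$ were each visited only once before this return, and these indices are direct. If $s$ is closed, it is therefore a trap.

Otherwise the walk moves to $k_{s-1}$. Each item with index in $[s-\ell^2-1,s-1]$ has no chord and has just one child, from which the walk arrives. The next move from it is thus backward or to a new item, and is not a repetition. Backward runs are shorter than $\ell^2$, so a new item is reached. This completes the induction.

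If $r\le n$, the first move from $k_r$ is a return that is followed by no new item. It must hit a trap, so $D_r$ holds. ∎

### Solution of the recall model

Let $\mathcal A_t$ be the information available on arrival at $k_t$. It includes $y_t$, but not the label of $k_t$ or its other similarities. If $r<t$, it is the whole history. Then $\{t\le r\}\in\mathcal A_t$ and $D_t\in\mathcal A_{t+1}$. Put

$$h_t=\mathbb P(D_t\mid\mathcal A_t),\qquad\Lambda_t=\sum_{s\le t}h_s.$$

**Lemma 6.** *There is a deterministic $\varepsilon\to0$ such that the following is very likely. For every $t\le\min(r,n)$,*

$$\Lambda_t\ge\kappa t^2/2-\varepsilon(1+\kappa t^2).$$

*If none of $k_1,\dots,k_{t-1}$ is an outlier, then also $\Lambda_t\le\kappa t^2/2+\varepsilon(1+\kappa t^2)$ and $h_t\le\varepsilon$.*

*Proof.* By Lemma 3 and Doob's inequality, it is very likely that $\mathbb P(\Omega^c\mid\mathcal A_t)\le L^{-5}$ for all $t$. Inadmissible states then contribute a negligible $O(L^{-5})$ to the conditional expectations below. Define

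$$Q_s=\Gamma(\gamma)q(z_s)\,\mathbf 1\{s\text{ typical}\},\qquad H_s=Q_s\,\chi(y_{s+1}+\beta z_s)\,\mathbf 1\{s\text{ closed}\}.$$

Both are $\mathcal A_{s+1}$-measurable and at most $Cp_*$.

*Step 1: the contribution of one trap.* Condition on $\mathcal A_t$ with $y_t\in J$. Write $j=k_t$, let $k$ be its parent, and let $i=k_s$ for a trap $s$. Let $y$ be the level of $j\to i$.

First omit the conditioning on $A_k$, which has probability $1-o(1)$ by Lemma 2(b). By Lemma 1 and (S4), on $y\in J$ and $|Z_j|\le u+1$ the joint law of $(y,Z_j)$ is $1+o(1)$ times

$$q(z_s)e^{-\gamma y}\,dy\ \otimes\ \mathcal N(\sqrt\rho X_{kj},1-\rho).$$

Discard the event that $y\in J$ and either $|Z_j|>u+1$ or $j$ has a chord with an earlier item other than $i$. By Lemma 1(b,c), its probability is at most $C\ell^2q(z_s)(L^{-c}+np_*)=o(q(z_s))$. The parts of $\{y\in J\}$ that remain are disjoint for different traps.

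On the remaining part, $A_k$ reduces to $X_{ij}<\tau_i=u+y_{s+1}/u$. By (S1), this reads

$$y+\beta Z_j<y_{s+1}+\beta z_s.$$

Once $j$ is revealed, the arc $j\to i$ beats all arcs to unvisited items with probability $\exp(-(1+o(1))e^{-y})$, by Lemma 2(c). On the remaining part this event implies $D_t$. It is also necessary for $D_t$ if no earlier item is an outlier.

Integrating over $y\in J$, with dominated convergence, shows that the trap contributes

$$\Gamma(\gamma)q(z_s)\big[\chi(y_{s+1}+\beta z_s)+o(1)\big].$$

By Lemma 4(c), all but $O(\ell^{12})$ closed indices $s<t$ are traps. Since $\ell^{12}p_*=o(1/T)$, for $y_t\in J$ we obtain

$$h_t\ge\sum_{s<t}H_s-o\Big(\sum_{s<t}Q_s+\frac1T\Big).\tag{S10}$$

The matching upper bound holds if no earlier item is an outlier. For $y_t\notin J$, we have $h_t=0$.

*Step 2: averaging over traps.* Condition on $\mathcal A_{s-1}$, where $1\le s-1\le r$. Reveal $k_{s-1}$, and then the unrevealed item $j$ most similar to it. Let $j'$ be the unrevealed item most similar to $j$. Define $\tilde Q_s,\tilde H_s$ like $Q_s,H_s$, with $j,j'$ in place of $k_s,k_{s+1}$ and without the requirement of directness. These agree with $Q_s,H_s$ when $s-1$ and $s$ are direct.

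Let $y$ now be the level of $k_{s-1}\to j$. By Lemma 2(b,c) and (S4), the density of $(y,Z_j)$ on $J\times[z^*-w,z^*+w]$ is

$$(1+o(1))\,L\varphi(z)q(z)\,e^{-\gamma y}F(y),$$

uniformly in the admissible state obtained by revealing $k_{s-1}$. Multiply this by the weight $\Gamma(\gamma)q(z)$. By (S5), the result is $\kappa_0$ times a measure within $o(1)$, in total variation, of the law of $(Y',Z^*)$.

Given all this, the law of the level of $j\to j'$ is within $o(1)$ of that of $Y$, by Lemma 2(c). Therefore $\mathbb E[\tilde Q_s\mid\mathcal A_{s-1}]\sim\kappa_0$. If $y_{s-1}\in J$, the law of $z_{s-1}$ is also within $o(1)$ of that of $Z'$. In that case (S9) and (S7) give

$$\mathbb E[\tilde H_s\mid\mathcal A_{s-1}]=\kappa_0\Big(\mathbb E\big[\mathbf 1\{Y'+\beta Z'<Y+\beta Z^*\}\,\chi(Y+\beta Z^*)\big]+o(1)\Big)\sim\kappa.$$

For the $o(T)$ indices with $y_{s-1}\notin J$, this conditional mean is $O(\kappa)$, because $\tilde H_s\le\tilde Q_s$.

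Let $e_s$ indicate that one of $s-1,s$ is at most $r$ and is not direct. Lemma 4(c) gives $\sum e_s=O(\ell^{12})$. Applying (S2) separately to even and odd $s$ shows that, very likely, $\sum\mathbb E[e_s\mid\mathcal A_{s-1}]=O(\ell^{12})$ as well. Removing the tildes thus changes the sums of conditional means by $O(\ell^{12}p_*)=o(1/T)$.

Now apply (S2) to $H_s$ and $Q_s$, again separately for even and odd $s$. Very likely, for all $t\le\min(r,n)$,

$$\sum_{s<t}H_s=\kappa t+o(\kappa t+1/T),\qquad\sum_{s<t}Q_s=O(\kappa t+1/T).$$

Insert these estimates into (S10) and its matching upper bound, and sum over time. The $o(T)$ indices with level outside $J$ change $\Lambda_t$ by $o(1+t/T)$. This proves the bounds on $\Lambda_t$. The bound on $h_t$ follows because $\kappa n\to0$. ∎

**Proof of Theorem 1.** For $t\le n$, let $\mathcal E_t\in\mathcal A_t$ be the event that, for every $s\le\min(t,r)$, none of $k_1,\dots,k_{s-1}$ is an outlier and all bounds of Lemma 6 hold at $s$. These events decrease with $t$, and $\mathbb P(\mathcal E_n^c)\le Ce^{-u}$. On $\mathcal E_s$, the event $D_s$ implies $r=s$. The process

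$$W_t=\prod_{s\le t}\frac{1-\mathbf 1_{D_s\cap\mathcal E_s}}{1-h_s\mathbf 1_{\mathcal E_s}}$$

is a nonnegative martingale of mean 1. By the definition of $\mathcal E_s$,

$$W_t\le\exp\big(\kappa t^2/2+o(1+\kappa t^2)\big)$$

always, and the matching lower bound holds on $\mathcal E_t\cap\{r>t\}$.

Take $t=\lfloor xT\rfloor$. Then $W_t$ is bounded. By Lemma 5 it vanishes on $\{r\le t\}$, outside an event of probability $o(1)$. Consequently

$$1=\mathbb EW_t=e^{x^2/2}\,\mathbb P(r>xT)+o(1),$$

which is the Rayleigh law.

For the moments, the lower bound on $W_t$ gives

$$\mathbb P(r>t)\le e^{1-\kappa t^2/3}+Ce^{-u}\qquad(t\le n).$$

If $r>n$, every $D_t$ that occurs with $t\le n$ involves a move into an outlier. Outside an event of probability $O(L^{-3})$, only $O(\ell^2)$ of these events then occur, by Lemma 4, while $\Lambda_n\ge\ell^4/3$, by Lemma 6. This violates (S2) for the indicators of $D_t$. Hence $\mathbb P(r>n)=O(L^{-3})$.

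Since $r\le L$, for each fixed $x\ge1$ we conclude that

$$\mathbb E\big[(r/T)^2;\,r>xT\big]\le Cx^2e^{-x^2/4}+C\ell^4e^{-u}+O(1/L).$$

Thus $(r/T)^2$ is uniformly integrable. The first two moments of $r/T$ converge to those of the Rayleigh law, namely $\sqrt{\pi/2}$ and $2$. ∎

**Proof of the Corollary.** By (4),

$$3L\kappa(L,f)=3\Psi(f\ell)\cdot\frac{\Gamma(\frac1{1+f})^2}{\sqrt{1-f^2}}\cdot\Big(\frac{L^2}{4\pi\ell}\Big)^{f/(1+f)}.$$

By Theorem 1, Eq. (1) holds exactly when this product tends to 1. For large $L$, each factor is at least 1. The last factor tends to 1 exactly when $f\ell\to0$, and then so do the other two. If $f\ell\to\theta<\infty$, the product tends to $3\Psi(\theta)e^{2\theta}$, which gives (6). For fixed $f$, we have $\Psi(f\ell)\to1$, which gives (7). ∎

**Proof of Theorem 2.** With probability $1-o(1)$, we have $r\le n$ and the conclusions of Steps 1–3 in the proof of Lemma 5 hold. The undirected graph of all transitions of the walk with $\mu=1$ then consists of the tree of parent links and the returns.

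For each return $k_t\to k_s$, the items with indices in $[t-\ell^2-1,t]$ form a path and are not reached by any return or backward run. Each of them therefore has degree two. Every cycle contains a return, and hence the whole of such a path, so it has length greater than $\ell^2+1$.

A walk that never steps straight back and revisits an item after $m$ moves contains a cycle of length at most $m$. So the walk with $\mu=1$ never selects any of the $\lfloor\ell^2\rfloor$ items preceding the current one. Excluding these items leaves every move unchanged. ∎
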